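# The capacity of subzero matrix completion: exact asymptotics at fixed rank for random binary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subzero matrix completion approximates a sparse nonnegative matrix by the positive part of a low-rank matrix. We determine the global optimum of the objective used in practice when the rank $r$ is fixed and the data form an $n\times n$ matrix of independent Bernoulli$(p)$ entries. Here $p=n^{-\alpha+o(1)}$, $0<\alpha\le1$, and $np\to\infty$. With high probability, the best fit lowers the squared objective by
$$\max\big\{2\lfloor r/2\rfloor n,\ \ n^2p^2+2\lfloor (r-1)/2\rfloor n\big\}+o(n).$$
For $\alpha>\frac12$ the formula also holds when the means of the entries vary arbitrarily within a constant factor. In that range, the ordinary least-squares error can be lowered by $(r+O(1))\,n/\alpha$, so the two standard objectives have different capacities when $\frac12<\alpha<1$ and $r$ is large. The upper bounds rest on a matrix analogue of the upper bound theorem for polytopes. For fixed $d\ge1$ and $d+1\le k\le n$, the matrices of rank at most $d+1$ with at most $kn$ positive entries have $(n^{\lfloor d/2\rfloor+o(1)}k^{\lceil d/2\rceil})^{2n}$ different patterns of positive entries.

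## 1 Introduction

A sparse nonnegative matrix $S$ can often be approximated by $\max(0,L)$, where $L$ has low rank and the maximum is taken entrywise [2–4]. Saul, Huang, Bollweg, Soules and Halikias [1] call this *subzero matrix completion*. On large matrices of image, brain and text data, they obtain much smaller errors than the truncated singular value decomposition (SVD) once the rank is moderately large. They also report an unexplained effect: on the fly connectome, optimizing the objective for longer makes the embeddings worse at predicting cell labels.

Both findings call for a baseline. How much error can the model remove when there is no structure to find, and what does it do to remove it? For the SVD the answer is classical. If the entries of $S$ are independent with mean $p$, the first component fits the mean, and each later one removes only $O(np+\log n)$ of the squared error [22]. For subzero completion there is no spectrum to consult, and the optimization is nonconvex over an unbounded set.

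We answer this question for random binary matrices at fixed rank. With fewer than about $\sqrt n$ nonzeros per row, but a growing number, *every two units of rank memorize one nonzero per row and one per column*. Asymptotically they can do no more. With more than about $\sqrt n$ nonzeros per row, one unit of rank goes to the mean and the same rule applies to the rest. When the number of nonzeros per row is polynomial in $n$, we also show that any good fit concentrates what it memorizes on a few hub rows and columns.

Counting sign patterns of low-rank matrices in the usual way overestimates this capacity by about a factor of two. Our main tool is a sharp count of the *sparse* patterns, valid at every density.

Section 2 defines the objectives and states the results. Section 3 constructs good fits, Section 4 proves the counting theorem, and Section 5 derives the upper bounds. Sections 6 and 7 discuss earlier work and open questions.

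## 2 Objectives and main results

### 2.1 Objective functions

Let $S$ be an $n\times n$ binary matrix with support $\Omega$. Two losses are in common use:
$$E(L)=\|S-\max(0,L)\|_F^2,\qquad E_Z(L)=\min_{Z:\,\max(0,Z)=S}\|Z-L\|_F^2 .$$
The first is the least-squares error. The second is, up to normalization and a square root, the objective minimized in [1–4]. Writing $L^-=\max(0,-L)$, we have
$$E_Z(L)=E(L)+\sum_{(i,j)\in\Omega}\big(2L^-_{ij}+(L^-_{ij})^2\big).\tag{1}$$

**Definition 1.** The *capacities* at rank $r$ are
$$C_r(S)=\|S\|_F^2-\inf_{\operatorname{rank}L\le r}E_Z(L),\qquad C_r^{\rm ls}(S)=\|S\|_F^2-\inf_{\operatorname{rank}L\le r}E(L).$$

By (1), $C_r(S)\le C_r^{\rm ls}(S)$.

**Definition 2.** Fix $\alpha\in(0,1]$ and $\kappa\ge1$, with $\kappa=1$ if $\alpha\le\frac12$. Let $p=n^{-\alpha+o(1)}$ satisfy $np\to\infty$. In the *random model*, the entries $S_{ij}$ are independent Bernoulli variables with means $\Lambda_{ij}\in[p,\kappa p]$.

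For $\alpha>\frac12$ this includes block models whose connection probabilities have bounded ratios.

Throughout, $r$ is fixed and $n\to\infty$. Implicit constants may depend on $r,\alpha,\kappa$. The notation $\tilde O$ hides a fixed power of $\log n$, and "w.h.p." means with probability tending to one. All error terms are uniform in $L$. We write $S-p$ for the matrix with entries $S_{ij}-p$.

### 2.2 Results

**Theorem 1.** *In the random model, for every fixed $r\ge1$, w.h.p.*
$$C_r(S)=\max\Big\{2\Big\lfloor \frac r2\Big\rfloor n,\ \ n^2p^2+2\Big\lfloor \frac{r-1}2\Big\rfloor n\Big\}+o(n).$$

**Theorem 2.** *In the random model with $\frac12<\alpha\le1$, for every fixed $r\ge1$, w.h.p.*
$$\frac2\alpha\Big\lfloor\frac{r-9}2\Big\rfloor-o(1)\ \le\ \frac{C_r^{\rm ls}(S)}n\ \le\ \frac2\alpha\Big\lfloor\frac r2\Big\rfloor+o(1).$$
*For $\alpha=1$ the upper bound is attained.*

The *positive set* of a real matrix is the set of positions of its strictly positive entries.

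**Theorem 3.** *Fix $r\ge2$, put $d=r-1$, and let $r\le k\le n$. The number of positive sets of size at most $kn$ among $n\times n$ matrices of rank at most $r$ is*
$$\big(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}\big)^{2n}\,e^{O(n\log\log n)} .$$

We will often compare a fit with the constant matrix $p$, for which both losses equal $\|S-p\|_F^2$. W.h.p.,
$$\|S\|_F^2-\|S-p\|_F^2=2p|\Omega|-n^2p^2=n^2p^2+o(n).\tag{2}$$
For $\kappa=1$ this follows from Chebyshev's inequality. For $\alpha>\frac12$, both $p|\Omega|$ and $n^2p^2$ are $o(n)$.

## 3 Constructions and examples

We view $\Omega$ as the edge set of a bipartite graph between rows and columns.

### 3.1 Comparing labels in rank two

**Lemma 1.** *For each level $s=1,\dots,T$, give row $i$ an integer label $x_i^s$ and column $j$ an integer label $y_j^s$. There are matrices $L(R)$ of rank at most $2T$ such that, as $R\to\infty$,*
$$L_{ij}(R)\to\begin{cases}-\infty&\text{if }x_i^s>y_j^s\text{ for some }s,\\ \#\{s:x_i^s=y_j^s\}&\text{otherwise.}\end{cases}$$

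*Proof.* Let $\varphi(z)=2R^z-R^{2z}$ and $L_{ij}(R)=\sum_s\varphi(x_i^s-y_j^s)$. Each level contributes a difference of two rank-one matrices. The value $\varphi(z)$ tends to $0$, $1$ or $-\infty$ according as $z<0$, $z=0$ or $z>0$. ∎

### 3.2 Example: hubs

The objective $E_Z$ penalizes negative values on $\Omega$, so we need labels with $x_i^s\le y_j^s$ on *every* edge. We obtain them by attaching each row and each column to a hub. Rows and columns share the same two dimensions, which accounts for the factor $2n$ in Theorem 1.

**Proposition 1.** *Fix $T\ge0$ and $\varepsilon>0$. In the random model there are, w.h.p., a set $F\subseteq\Omega$ with $|F|\ge(2T-\varepsilon)n$ and matrices $L(R)$ of rank at most $2T$ with the following limits. The entries tend to $1$ on $F$, to $0$ on $\Omega\setminus F$, and to $0$ or $-\infty$ off $\Omega$.*

*Proof.* Let $c$ be a large constant and $h=\lceil c/p\rceil=o(n)$. Fix disjoint sets $J_1,\dots,J_T$ of $h$ columns each, with union $J$. A row has no neighbor in $J$ with probability at least $(1-\kappa p)^{Th}$, which is bounded away from zero. So w.h.p. we can choose disjoint sets $I_1,\dots,I_T$ of $h$ such rows each, looking only at the columns in $J$.

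At level $s$, assign labels as follows.

- The columns of $J_s$ get the labels $1,\dots,h$, and the rows of $I_s$ get the labels $h+1,\dots,2h$.
- Every other row gets the smallest label of its neighbors in $J_s$, or $0$ if it has none.
- Every other column gets the largest label of its neighbors in $I_s$, or $2h+1$ if it has none.

No edge joins a hub row to a hub column, so $x_i^s\le y_j^s$ on every edge. Equality holds only between a vertex and the neighbor whose label it copied. No pair has equality at two levels. Let $F$ be the set of these pairs and apply Lemma 1.

Each row has a neighbor in $J_s$ with probability at least $1-e^{-c}$, independently of the other rows. Given $I_s$, the same is true for each column outside $J$ and its neighbors in $I_s$. Hence w.h.p. $|F|\ge2Tn(1-e^{-c})-o(n)$. ∎

*Proof of the lower bound in Theorem 1.* With $T=\lfloor r/2\rfloor$ we have $E_Z(L(R))\to|\Omega|-|F|$. This gives the first term of the maximum.

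With $T=\lfloor(r-1)/2\rfloor$, the matrix $L(R)+p$ has rank at most $r$. Compare its limiting errors with those of the constant $p$. On $F$ the error falls from $(1-p)^2$ to $p^2$, and elsewhere it does not rise. With (2), this gives the second term. ∎

Since $C_r\le C_r^{\rm ls}$, this also proves the lower bounds of Theorem 2 for $\alpha=1$.

### 3.3 Example: tilings

The least-squares error allows unfitted nonzeros to be sent to $-\infty$. One level can then carry a graph denser than a forest.

**Lemma 2.** *Let $1<\theta<2$. There are bipartite graphs $H$ with equal sides and maximum degree at most $4$, with $e(H)/v(H)$ arbitrarily close to $\theta$, in which any $u\ge1$ vertices span at most $\theta(u-1)$ edges.*

*Proof.* Fix an odd $w\ge\theta/(\theta-1)$. Take the path on $1,\dots,v$, with $v$ even. Add the chord $\{i-w,i\}$ for each $i>w$ with $\lfloor(\theta-1)i\rfloor>\lfloor(\theta-1)(i-1)\rfloor$. Parity gives the bipartition, degrees are at most $4$, and $e(H)/v\to\theta$.

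Split a vertex set into maximal runs of consecutive integers, and charge each edge that it spans to the larger endpoint. A run of length $\ell$ is charged at most $(\ell-1)+(\theta-1)\ell+1=\theta\ell$. No chord is charged to the first $w$ vertices of the first run. That run is therefore charged $\ell-1$ if $\ell\le w$, and at most $\theta\ell-(\theta-1)w$ otherwise. Both amounts are at most $\theta(\ell-1)$. ∎

*Proof of the lower bound in Theorem 2 for $\alpha<1$.* Let $T=\lfloor(r-9)/2\rfloor$, which we may assume is positive. Fix $1<\theta<1/\alpha$, a graph $H$ from Lemma 2 on $\{1,\dots,v\}$, a large integer $g$, and $\varepsilon>0$. By deleting edges at random, pass to a subgraph $\Omega_0\subseteq\Omega$ whose edges are independent with probability exactly $p$.

Give each vertex a *site* $z\in\{1,\dots,g\}^T$ and a *color* in $\{1,\dots,v\}$, odd for rows and even for columns. Make the resulting classes as equal in size as possible. A *tile at level $s$* is a color-preserving copy of $H$ in $\Omega_0$ whose rows lie at some site $z$ and whose columns lie at $z+e_s$.

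Fix $s$ and $z$, and choose an $\varepsilon$ fraction of each of the $v$ relevant classes. Let $X$ count the tiles on the chosen vertices. Janson's inequality [15] states that $\Pr(X=0)\le\exp(-(\mathbb EX)^2/2\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of tiles, possibly equal, that share an edge. Grouping pairs by their common subgraph $H'$ gives, for some constant $c>0$,
$$\Pr(X=0)\le\exp\Big(-c\min_{H'\subseteq H,\ e(H')\ge1}n^{v(H')}p^{e(H')}\Big)\le\exp\big(-cn\cdot np^\theta\big).$$
Since $np^\theta\to\infty$, a union bound over the $O(4^n)$ choices shows that w.h.p. every choice contains a tile. At each level we can therefore choose vertex-disjoint tiles greedily until at most an $\varepsilon+o(1)$ fraction of each paired class remains. The chosen tiles of all levels have an edge set $F$ with
$$|F|\ge 2Tn\,(1-1/g)\,(1-\varepsilon-o(1))\,e(H)/v.$$

At level $s$, give each chosen tile and each uncovered vertex its own tag in $\{1,\dots,2n\}$. Vertices inherit the tag of their tile. With $K=2n+1$, set
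$$x_i^s=\operatorname{tag}_s(i)-Kz_s(i),\qquad y_j^s=\operatorname{tag}_s(j)-K\big(z_s(j)-1\big).$$
Then $x_i^s=y_j^s$ exactly when $i$ and $j$ lie in one chosen tile at level $s$. In that case $x_i^{s'}<y_j^{s'}$ for all $s'\ne s$.

Finally, let $N_{ij}=\prod_b(\operatorname{color}(j)-b)^2$, where $b$ runs over the neighbors of $\operatorname{color}(i)$ in $H$. This is a polynomial of degree at most $8$ in $\operatorname{color}(j)$, so $N$ has rank at most $9$. It vanishes when the two colors are adjacent and is positive otherwise.

With $L(R)$ from Lemma 1, the matrix $L(R)-RN$ has rank at most $r$, and its positive part tends to the indicator of $F$. Thus $C_r^{\rm ls}(S)\ge|F|$. Take $e(H)/v$ close to $1/\alpha$, $g$ large and $\varepsilon$ small. ∎

## 4 Counting sparse patterns

In this section $d=r-1$ and $T=\lfloor d/2\rfloor$. We use two classical results.

- **Warren's theorem** [5; see 6 for the version with zeros]. Any $M$ real polynomials of degree at most $D$ in $q$ variables take at most $(8eD(1+M/q))^q$ sign vectors in $\{-,0,+\}^M$.
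- **The upper bound theorem** [7]. For fixed $d$, a $d$-dimensional polytope with at most $s$ facets has $O(s^{\lfloor d/2\rfloor})$ vertices.

Write $L_{ij}=a_i\cdot b_j$. If the vectors $b_j$ were known, the upper bound theorem would limit each very sparse row to about $n^T$ possibilities. The difficulty is that describing the $b_j$ is itself too expensive. We therefore round each factor against a small sample of the other.

### 4.1 Covering a cone

Let $r\ge2$ and $\theta=(\theta_1,\dots,\theta_s)\in(\mathbb R^r)^s$. For a $d$-element set $H\subseteq[s]$, let $\theta_H$ be the generalized cross product of the vectors $\theta_h$ with $h\in H$. Its coordinates are polynomials of degree $d$ in $\theta$.

A *code* is a list of $r$ pairs $(H_t,\sigma_t)$ with $\sigma_t\in\{-1,0,1\}$. Its *vectors* are the $\sigma_t\theta_{H_t}$. A *codebook* is a set of codes.

**Lemma 3.** *For each $s\ge r$ there is a collection of $s^{O(s)}$ codebooks, each of size $O(s^T)$, with the following property. Suppose that $\theta$ spans $\mathbb R^r$, and let $Q=\{x:\theta_h\cdot x\le0\text{ for all }h\}$. Then there is a codebook in the collection such that every $x\in Q$ is a nonnegative combination of the vectors of one of its codes, with all these vectors in $Q$.*

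*Proof.* We put the zero code in every codebook, and so may assume $Q\ne\{0\}$. The vector $\phi=-\sum_h\theta_h$ has positive inner product with every nonzero point of $Q$. It therefore suffices to cover $Q_0=Q\cap\{\phi\cdot x=1\}$. For $c\in\mathbb R_{>0}^s$, let
$$Q_c=\{x:\ \phi\cdot x=1,\ \ \theta_h\cdot x\le c_h\text{ for all }h\}.$$
This is a bounded $d$-dimensional polytope containing $Q_0$. For $c$ outside finitely many affine hyperplanes, no point makes $d+1$ inequalities tight. Then $Q_c$ is simple, each vertex $v_H(c)$ is specified by its set $H$ of $d$ tight inequalities, and the list of these sets determines the face lattice.

By Cramer's rule, the list is determined by the signs of $O(s^{d+1})$ polynomials of bounded degree in $(\theta,c)$. Warren's theorem allows $s^{O(s)}$ lists.

Given a list, distinguish the lexicographically first vertex of each face. Each complete flag of faces $F_0\subset\dots\subset F_d=Q_c$ gives an $r$-tuple of distinguished vertices. The convex hulls of these tuples cover $Q_c$. Indeed, any point of a face of positive dimension lies on a segment from its distinguished vertex to one of its facets, and we can induct on dimension. There are $d!$ flags per vertex, hence $O(s^T)$ tuples. These tuples, with all choices of signs, form the codebook.

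Now let $c\to0$ along a sequence on which the list is constant. Each $x\in Q_0$ is covered by the same tuple infinitely often. The vertices $v_H(c)$ of that tuple converge to points $v_H(0)\in Q_0$, whose convex hull contains $x$. Each $v_H(0)$ is orthogonal to the independent vectors $\theta_h$, $h\in H$. It is therefore a positive multiple of $\theta_H$ or of $-\theta_H$. ∎

### 4.2 Rounding one factor

Call a pair of vectors *positive* if its inner product is positive.

**Lemma 4.** *Let $r\ge2$, $k\ge1$ and $1\le m_1,m_2\le rn$. There are an integer $s=O(n/\log^2n)$ and a set $\mathcal X$ of sequences of $m_1$ codes, with*
$$|\mathcal X|\le(1+m_2/k)^{Tm_1}(\log n)^{O(n)},$$
*for which the following holds. Suppose that $a_1,\dots,a_{m_1},b_1,\dots,b_{m_2}\in\mathbb R^r$ give at most $M$ positive pairs $(a_i,b_j)$. Then there are $\theta\in(\mathbb R^r)^s$ and a sequence in $\mathcal X$, whose $i$th code has vectors $v_{i1},\dots,v_{ir}$, such that*

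1. *each $a_i$ is a nonnegative combination of $v_{i1},\dots,v_{ir}$;*
2. *only $O((M+kn)\log^3n)$ pairs $(v_{it},b_j)$ are positive.*

*Proof.* Choose a vector that is not orthogonal to any nonzero $a_i$, and a basis $\theta_1,\dots,\theta_r$ of vectors close to it. Then each $a_i$ lies in $K$ or in $-K$, where $K=\{x:\theta_h\cdot x\le0\text{ for }h\le r\}$.

Let $s_0=\lfloor m_2/(k\log^2n)\rfloor$ and $s=r+s_0$. Draw $\theta_{r+1},\dots,\theta_s$ independently and uniformly from the $b_j$, and define
$$Q_u^\pm=(\pm K)\cap\{x:\theta_{r+h}\cdot x\le0\text{ for }1\le h\le u\}.$$
Let $t_i$ be the first $h$ with $a_i\cdot\theta_{r+h}>0$, or $s_0+1$ if there is none. Let $u_i$ be the largest number of the form $2^\ell-1$ below $t_i$. Then $u_i+1>t_i/2$, and $a_i$ lies in $Q_{u_i}^+$ or $Q_{u_i}^-$.

Apply Lemma 3 to each of the $O(\log n)$ cones that can arise, and give row $i$ a code that covers $a_i$. Negating $\theta_1,\dots,\theta_r$ changes only the signs in a code. This gives property 1.

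The codebooks can be chosen in $s^{O(s\log n)}=e^{O(n)}$ ways. After that, each row has $O(s^T\log n)$ possible codes. This defines $\mathcal X$ and bounds its size.

For property 2, note that each nonzero $v_{it}$ is, up to sign, a cross product of $d$ vectors among $\theta_1,\dots,\theta_r,b_1,\dots,b_{m_2}$. These $O(n^d)$ candidates are fixed before sampling. A candidate that is positive with $f$ of the $b_j$ lies in $Q_u^\pm$ with probability at most $e^{-fu/m_2}$. Hence, with probability at least $3/4$, for every $u$ each candidate in $Q_u^\pm$ is positive with only $O(m_2\log n/(u+1))$ of the $b_j$. On this event the number of positive pairs $(v_{it},b_j)$ is $O(\log n)\sum_im_2/t_i$.

If $a_i$ is positive with $f_i$ of the $b_j$, then $\Pr(t_i=h)\le f_i/m_2$ for $h\le s_0$. Therefore
$$\mathbb E[m_2/t_i]\le O(f_i\log n)+k\log^2n.$$
Summing over $i$ and applying Markov's inequality shows that some sample satisfies property 2. ∎

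### 4.3 Rounding both factors

**Proposition 2.** *Let $r\ge1$, $k\ge1$ and $m_1,m_2\le n$. The number of positive sets of size at most $kn$ among $m_1\times m_2$ matrices of rank at most $r$ is at most*
$$(1+m_2/k)^{Tm_1}\,(1+m_1/k)^{Tm_2}\,k^{d(m_1+m_2)}\,(\log n)^{O(n)}.$$

*Proof.* For $r=1$ there are at most $3^{m_1+m_2}$ positive sets. So let $r\ge2$ and $m_1,m_2\ge1$, and let $P$ be the positive set of the matrix $(a_i\cdot b_j)$.

Apply Lemma 4 to round the $a_i$ against the $b_j$, obtaining vectors $v_{it}$. Apply it again to round the $b_j$ against the $rm_1$ vectors $v_{it}$, obtaining vectors $w_{ju}$. Define
$$\mathcal C=\{(i,j):v_{it}\cdot w_{ju}>0\text{ for some }t,u\}.$$
Property 2, used twice, gives $|\mathcal C|=\tilde O(kn)$. By property 1, $a_i\cdot b_j$ is a nonnegative combination of the numbers $v_{it}\cdot w_{ju}$. Hence $P\subseteq\mathcal C$.

Once both sequences of codes are fixed, the $v_{it}\cdot w_{ju}$ are $O(n^2)$ polynomials of degree at most $2d$ in only $O(n/\log^2n)$ variables. They have $e^{O(n)}$ sign vectors. The number of possible sets $\mathcal C$ is therefore at most
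$$(1+m_2/k)^{Tm_1}(1+m_1/k)^{Tm_2}(\log n)^{O(n)}.$$

It remains to count the sets $P$ inside a given $\mathcal C$. Rescale each nonzero $a_i$ and $b_j$ by a positive factor so that one coordinate is $\pm1$. After $e^{O(n)}$ discrete choices, $P$ is determined by the signs of $|\mathcal C|$ quadratics in $q=d(m_1+m_2)$ variables. By Warren's theorem and the bound $(n/q)^q\le e^n$, there are at most $k^q(\log n)^{O(n)}$ possibilities. ∎

*Proof of Theorem 3.* The upper bound is Proposition 2 with $m_1=m_2=n$.

For the lower bound, let $h=\lfloor n/\log n\rfloor$ and $w=\lceil k/\log^2n\rceil$. For large $n$ we have $w\le k/r$, and also $w=o(h)$. Consider the sets $X\subseteq[h]$ made of $T$ nonadjacent intervals in $[1,h/2]$ and, if $d$ is odd, one more interval ending at $h$. Require each interval to have between $1$ and $w$ elements. Then $|X|\le k/2$, and the number of such sets is at least a constant times $h^Tw^{\lceil d/2\rceil}$.

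Let $z$ run over the $d$ half-integers at which these intervals begin and end, omitting $h+\frac12$. The polynomial $f_X(t)=1-\prod_z(1-t/z)$ has degree $d$ and no constant term. Within $[h]$, it exceeds $1$ exactly on $X$. Write $f_X(t)=c_X\cdot y(t)$, where $y(t)=(t,\dots,t^d)$.

Choose such a set $X_i$ for every row $i>h$, and such a set $X'_j$ for every column $j>h$. Put
$$a_i=\begin{cases}-y(i)/\varepsilon,&i\le h,\\ \varepsilon\,c_{X_i},&i>h,\end{cases}\qquad b_j=\begin{cases}y(j)/\varepsilon,&j\le h,\\ -\varepsilon\,c_{X'_j},&j>h.\end{cases}$$
The matrix $(a_i\cdot b_j-1)$ has rank at most $r$. For small $\varepsilon>0$ it is negative when $i,j\le h$ and when $i,j>h$. Its positive set thus consists of the pairs with $j\in X_i$ or $i\in X'_j$, and has at most $kn$ elements. Different choices give different positive sets. Since $n^{O(h)}=e^{O(n)}$, the number of choices is as claimed. ∎

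## 5 Limits on fitting random matrices

We return to the random model. From now on $T=\lfloor r/2\rfloor$ and $T'=\lfloor(r-1)/2\rfloor$. These are the exponents of Proposition 2 at ranks $r+1$ and $r$.

### 5.1 From squared errors to level sets

Let $\eta=1/\log^2n$ and $D=n\log n$. For a matrix $L$, define
$$G(L)=\|S-p\|_F^2-E(L),\qquad P_t=\{(i,j):L_{ij}>p+t\}.$$
Call an entry *calibrated* if $p/\log n\le L_{ij}\le p\log n$. Let $\delta(L)$ be the fraction of calibrated entries.

Let $\mathcal P$ be the family of positive sets of $n\times n$ matrices of rank at most $r+1$. Warren's theorem gives $|\mathcal P|=e^{O(D)}$. By Bernstein's inequality and a union bound, w.h.p.
$$\Big|\,|\Omega\cap P|-\sum_{(i,j)\in P}\Lambda_{ij}\Big|=O\big(\sqrt{p|P|D}+D\big)\qquad\text{for all }P\in\mathcal P.\tag{3}$$

**Lemma 5.** *If (3) holds, then every $L$ of rank at most $r$ with $G(L)\ge0$ satisfies*

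1. *$G(L)=O(D)$, and $|P_t|=O(D/t^2)$ for $0<t\le1$;*
2. *$G(L)\le|\Omega\cap P_\eta|-(1-o(1))(1-\delta(L))\,n^2p^2+o(n)$.*

*Proof.* Put $W=\max(0,L)-p$, so that $G(L)=2\langle S-p,W\rangle-\|W\|_F^2$. Let $X(P)=|\Omega\cap P|-p|P|$ and $N_t=\{(i,j):L_{ij}<p-t\}$. Integrating over the level sets of $W$ gives
$$G(L)=2\int_0^\infty\big(X(P_t)-t|P_t|\big)\,dt+2\int_0^p\big(-X(N_t)-t|N_t|\big)\,dt.\tag{4}$$
All these sets belong to $\mathcal P$. The first integrand is at most $(1-t)|\Omega\cap P_t|$, so it is nonpositive for $t\ge1$.

Let $\varepsilon=1/\log n$ and $Y(t)=\max_{P\in\mathcal P}(|X(P)|-\varepsilon t|P|)$. Then $0\le Y(t)\le n^2$. By (3) and the inequality of arithmetic and geometric means,
$$Y(t)\le O\Big(D+\frac{pD}{\varepsilon t}\Big)+(\kappa-1)\,pn^2\,\mathbf 1[t\le2\kappa p/\varepsilon].$$
The last term has integral $o(n)$, because either $\kappa=1$ or $\alpha>\frac12$. Using $Y(t)\le n^2$ for $t<n^{-2}$, we obtain
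$$\int_0^\eta Y=o(n),\qquad\int_0^1Y=O(D).$$

Now (4) gives $G(L)\le O(D)-\int_0^1t|P_t|\,dt$. Since $|P_t|$ is nonincreasing, the first claim follows.

For the second claim, split the integrals in (4) at $\eta$. The range $t\ge\eta$ contributes at most $2\int_0^1(1-t)|\Omega\cap P_\eta|\,dt=|\Omega\cap P_\eta|$. The range $t<\eta$ contributes at most
$$4\int_0^\eta Y-(1-\varepsilon)\sum_{i,j}\min(|W_{ij}|,\eta)^2 .$$
Every entry that is not calibrated has $\min(|W_{ij}|,\eta)\ge(1-\varepsilon)p$, which proves the claim. ∎

The next lemma turns a count of patterns into a bound on the number of fitted nonzeros.

**Lemma 6.** *Fix $c>0$. Let $\mathcal F$ be a nonempty deterministic family of sets of at most $n\log^cn$ positions each. With probability at least $1-e^{-n}$, every $P\in\mathcal F$ satisfies*
$$|\Omega\cap P|\le(1+o(1))\frac{\log|\mathcal F|}{\alpha\log n}+o(n),$$
*where the error terms do not depend on $\mathcal F$.*

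*Proof.* For an integer $x\ge n/\log n$,
$$\Pr(|\Omega\cap P|\ge x)\le(e|P|\kappa p/x)^x\le n^{-(\alpha-o(1))x}.$$
Take the least such $x$ for which the right side is at most $e^{-n}/|\mathcal F|$. ∎

*Proof of the upper bound in Theorem 2.* The constant matrix $p$ is feasible, so we need only consider $L$ with $G(L)\ge0$. By Lemma 5, $P_\eta$ has size $\tilde O(n)$, and it is the positive set of a matrix of rank at most $r+1$. Proposition 2 allows at most $n^{(2T+o(1))n}$ such sets. Lemmas 5 and 6 then give $G(L)\le2Tn/\alpha+o(n)$. The bound follows from (2), since $n^2p^2=o(n)$. ∎

As $C_r\le C_r^{\rm ls}$, this also completes the proof of Theorem 1 for $\alpha=1$.

### 5.2 Good fits have hubs

For $\alpha<1$ we use the extra term in (1). It forces the hub structure of Section 3.2.

**Proposition 3.** *In the random model with $\alpha<1$, the following holds w.h.p. For every $L$ of rank at most $r$ with $E_Z(L)\le\|S-p\|_F^2$, there are sets of rows $I,I_0$ and sets of columns $J,J_0$ such that*
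$$P_\eta\subseteq([n]\times J)\cup(I\times[n])\cup(I_0\times J_0),$$
*where $|I|,|J|=\tilde O(1/p)$ and $|I_0|,|J_0|\le n/\log^2n$. Moreover, only $o(n)$ elements of $\Omega\cap P_\eta$ lie in $I_0\times J_0$.*

*Proof.* Call an entry *large* if $|L_{ij}|>\eta/r$. By (1),
$$2\sum_{(i,j)\in\Omega}L_{ij}^-\le G(L).$$
So Lemma 5 applies and $G(L)=O(D)$. It follows that only $\tilde O(n)$ large negative entries lie in $\Omega$. The set of all large negative entries belongs to $\mathcal P$, so by (3) it has size $\tilde O(n/p)$. By Lemma 5 there are $\tilde O(n)$ large positive entries.

Let $I_0$ consist of the $\lfloor n/\log^2n\rfloor$ rows with the most large entries. Each remaining row has $\tilde O(1/p)$ of them. Among the remaining rows, choose a basis of their span that has maximum volume. By Cramer's rule, every remaining row is a combination of these at most $r$ rows, with coefficients in $[-1,1]$.

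Let $J$ be the set of columns in which some basis row has a large entry. Then $|J|=\tilde O(1/p)$, and $|L_{ij}|\le\eta$ whenever $i\notin I_0$ and $j\notin J$. The same argument for columns gives $J_0$ and $I$. This proves the inclusion.

Finally, there are at most $4^n$ choices of $I_0$ and $J_0$. By Proposition 2, there are then only $(\log n)^{O(n)}$ possibilities for $P_\eta\cap(I_0\times J_0)$. Lemma 6 gives the last claim. ∎

### 5.3 Memorizing nonzeros or fitting the mean

**Proposition 4.** *In the random model with $\alpha<1$, w.h.p. every $L$ as in Proposition 3 satisfies*
$$|\Omega\cap P_\eta|\le2n\big(\delta(L)\,T'+(1-\delta(L))\,T\big)+o(n).$$

*Proof.* By Proposition 3 and symmetry, it suffices to prove half of this bound for the strip $[n]\times J$. Enlarge $J$ to a deterministic size $m=n^{\alpha+o(1)}$.

Some column $j_0$ of $L$ has calibrated entries in a set $U$ of $u\ge\delta(L)n$ rows. For $i\in U$ and $j\in J$, define
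$$M_{ij}=L_{ij}-\frac{\eta}{p\log n}L_{ij_0}.$$
This matrix has rank at most $r$, because we have subtracted a multiple of a column of $L$ rather than a constant. The amount subtracted lies between $\eta/\log^2n$ and $\eta$. Hence the positive set of $M$ contains $P_\eta\cap(U\times J)$, and by Lemma 5 it has size $\tilde O(n)$.

On the other rows of the strip, $P_\eta$ is the positive set of a matrix of rank at most $r+1$. Let $P$ be the union of these two positive sets. For given $u$, there are $e^{O(n)}$ choices of $U$ and $J$. Since $m\log n=o(n)$, Proposition 2 allows at most
$$m^{T'u+T(n-u)}(\log n)^{O(n)}$$
possibilities for $P$. Apply Lemma 6 for each of the $n+1$ values of $u$. As $\log m=(\alpha+o(1))\log n$, we obtain
$$|\Omega\cap P|\le T'u+T(n-u)+o(n).$$
The claim follows because $u\ge\delta(L)n$ and $T'\le T$. ∎

*Proof of the upper bound in Theorem 1 for $\alpha<1$.* We may assume $E_Z(L)\le\|S-p\|_F^2$. Combining (1), (2), Lemma 5 and Proposition 4 gives
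$$\|S\|_F^2-E_Z(L)\le n^2p^2+2T'n+(1-\delta(L))\Big[2(T-T')n-(1-o(1))n^2p^2\Big]+o(n).\tag{5}$$
If the bracket is nonpositive, the right side is at most $n^2p^2+2T'n+o(n)$. Otherwise $n^2p^2=O(n)$, and the right side is at most $2Tn+o(n)$. ∎

**Corollary 1.** *In the random model, let $\frac12<\alpha<1$ and let $r\ge2$ be even. Then w.h.p. every $L$ of rank at most $r$ whose objective $E_Z(L)$ is within $o(n)$ of the infimum has only $o(n^2)$ calibrated entries.*

*Proof.* By Theorem 1, $\|S\|_F^2-E_Z(L)=rn-o(n)$. In particular (5) applies, and its right side is $rn-2\delta(L)n+o(n)$. ∎

In this case, nearly optimal fits miss almost every mean $\Lambda_{ij}$ by an unbounded factor, although the constant matrix $p$ is within a factor $\kappa$ of all of them.

## 6 Related work

The decomposition and the objective $E_Z$ are due to Saul [2], and faster algorithms appear in [1, 3, 4]. Gillis, Porcelli and Seraghiti [4] give a $2\times2$ example in which the two objectives behave differently and the infimum of $E_Z$ is not attained. Theorems 1 and 2 measure the difference between the objectives on large random matrices. Liu et al. [21] study the complementary problem of recovering a planted low-rank matrix from its nonnegative entries.

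Alon, Frankl and Rödl [12] introduced the counting of polynomial sign patterns into the study of sign rank; see also [13]. Sauermann [14] showed that such counts are sharp for broad classes of algebraically defined graphs, so the endpoint $k=n$ of Theorem 3 is not new. Those counts take no account of sparsity. Polynomial interpolation represents any pattern with $k$ positive entries per row in rank $2k+1$ [12, 13], and our lower bound in Theorem 3 uses the same idea. Recent work on retrieval studies the dimension needed to realize all such rows, with or without a margin [19, 20].

The closest antecedent of Theorem 3 is the bound of Clarkson and Shor [9]. It says that a *fixed* set of $n$ points in $\mathbb R^d$ has $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ subsets of size at most $k$ cut off by halfspaces. Theorem 3 shows that when both factors vary, each row and each column contributes this quantity once, up to logarithmic factors. Lemmas 3 and 4 adapt Clarkson's triangulation and sampling arguments [8], Matoušek's shallow cuttings [10], and the counting of combinatorial types by Goodman and Pollack [11]. The step added here is to round twice, so that neither factor has to be described.

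Several other devices are borrowed. The degenerate scalings in our constructions resemble those used for border rank [18]. The greedy tiling in Section 3.3 is the standard argument for almost perfect factors in random graphs [15, 16]. The maximum-volume basis in Proposition 3 is a barycentric spanner [17].

## 7 Discussion

Theorem 1 gives a null value for the error curves of subzero matrix completion. On pure noise, each pair of ranks devoted to memorization removes about $2n$ of the squared error. Each SVD component after the first removes $o(n)$. A large advantage of the optimal fit over the SVD is therefore not by itself evidence of latent structure.

The results also bear on the overfitting reported in [1]. For $\alpha>\frac12$, block structure with bounded probability ratios leaves the optimal value unchanged to leading order. For $\alpha<1$, a good fit places almost all the nonzeros it memorizes in $\tilde O(1/p)$ rows and columns. The connectome is weighted and far more heterogeneous than our model, so this suggests a mechanism for that experiment without explaining it.

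Several questions remain open. We have treated only fixed ranks and binary entries, and we have not determined the rank needed for an exact completion. The least-squares capacity is known only up to an additive constant in the rank for $\frac12<\alpha<1$, and we have not determined it for $\alpha\le\frac12$. Finally, our constructions use entries of exponentially large magnitude. The upper bounds apply to every algorithm, but we do not know how much of the capacity alternating least squares attains.
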